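# UV-finite conditional mutual information implies an ideal renormalization group for stabilizer states

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state that admits a locally reversible, or ideal, renormalization group (RG) with bounded on-site dimension has UV-finite conditional mutual information (CMI). We prove the converse for pure and mixed stabilizer states of qudits of prime dimension $p$, in every spatial dimension, assuming neither translation invariance nor a parent Hamiltonian. The relevant CMI is that between a cube and its exterior, conditioned on an arbitrary part of the buffer and minimized over channels acting along the edge of that part. For stabilizer states, this quantity is bounded at all scales if and only if an exact ideal RG with bounded on-site dimension exists. If it is below $\log p$ at a single fixed scale, the state is in the trivial phase. The equivalence does not extend to all states: a classical distribution with one quadratic constraint has every CMI at most $\log 2$, yet requires an on-site dimension exponential in the volume.

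## I. Introduction

How many degrees of freedom does a many-body state carry at a given length scale? One way to count them is to coarse-grain the state without losing correlations and record the Hilbert space dimension needed per block. Another is to evaluate the conditional mutual information (CMI)

$$I(A:C|B)=H(AB)+H(BC)-H(B)-H(ABC)$$

for regions of that size, where $H$ is the von Neumann entropy. Do the two counts agree on whether the answer stays finite?

The question matters because the CMI constrains renormalization group (RG) flows of nonequilibrium states, provided it is UV-finite [1]. Chen [2] recently proved one implication. If a state admits an ideal RG in the sense of Sang, Zou and Hsieh [3], with bounded on-site dimension, then its CMI is UV-finite. The opposite implication is an existence problem: starting from an entropy bound, one must build a local circuit at every scale.

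Known constructions of exact RG circuits [4] use much more information about the state. They treat particular models [5,6], or follow from classifications of translation-invariant codes in two dimensions [7] and of translation-invariant CSS codes in higher dimensions [8]. Entropic assumptions have produced circuits when suitable entropy combinations vanish or decay rapidly [9–11]. Those arguments rest on accurate local recovery maps, which a CMI of order one does not supply. A state with UV-finite CMI may have new constraints at every scale, as the SSB–SWSSB tree of Ref. [2] does.

In this work we solve the existence problem for stabilizer states of prime-dimensional qudits. This class contains that tree, all uniform distributions on linear codes over $\mathbb F_p$, and the ground states of the corresponding topological and fracton Pauli codes. Our main results are as follows.

(a) A bound on the usual annular CMI does not imply an RG. One must also allow part of the buffer to be unobserved. We define the resulting quantity $I_{\max}(\ell)$ at scale $\ell$ and show that an ideal RG with bounded on-site dimension keeps it bounded, for any state (Sec. II).

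(b) For these stabilizer states, boundedness of $I_{\max}$ is also *sufficient* for an exact ideal RG with bounded on-site dimension (Sec. III). This holds in every spatial dimension, without translation invariance or local generators. The dimension bound includes all ancillas. The RG consists of channels, even when the state is pure.

(c) For the same states, $I_{\max}(\ell)<\log p$ at one fixed scale implies the trivial phase. In one dimension, we determine the optimal logarithm of the on-site dimension up to a universal factor (Sec. IV).

(d) For general states, even classical ones, bounded CMI does not imply such an RG. This remains so if a small constant error in the state is allowed (Sec. V).

The proof of (b) uses two algebraic lemmas, which we derive from known results in algebraic K-theory in Appendix A. Section VI lists open questions.

## II. Renormalization group and conditional mutual information

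### A. Ideal RG

We work on the torus $(\mathbb Z/L)^d$, with $L$ a power of two. Distances are in the maximum norm, and $X^{+r}$ is the $r$-neighborhood of $X$. Sites may be empty, so open boundaries are included.

A *gate* is a channel on a set of sites, and may change their dimensions. It is *reversible* on its input if another channel on the same sites restores the global input state. This is equivalent to preserving the mutual information between those sites and the rest [3].

An *$(r_*,d_*)$-ideal RG* has $\log_2L$ steps. Each step applies at most $r_*$ layers of nonoverlapping gates, each reversible on its input and of diameter at most $r_*$ in the current lattice. It then merges blocks of $2^d$ sites. No site may have dimension above $d_*$ at any time. A family of states has a *bounded ideal RG* if $r_*$ and $d_*$ can be chosen uniformly over the family.

We count merging as a reversible gate. The *support* of a gate is the set of microscopic sites that it covers. Two gates with overlapping supports are ordered by time, and these relations generate the causal order. The following observation is a form of Lemma 1 of Ref. [2].

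**Lemma 1.** If the gates are applied in any order compatible with the causal order, each remains reversible on its input.

*Proof.* Two such orders differ by exchanges of consecutive gates with disjoint supports. Suppose that $\mathcal G'$ reverses $\mathcal G$ on $\sigma$, and $\mathcal H'$ reverses $\mathcal H$ on $\mathcal G\sigma$. Disjointness gives $\mathcal H'\mathcal H\sigma=\mathcal G'\mathcal H'\mathcal H\mathcal G\sigma=\sigma$ and $\mathcal G'\mathcal G\mathcal H\sigma=\mathcal H\sigma$. ∎

### B. CMI with a partially observed buffer

Put $h=2^d$. Fix a power of two $\ell\le L/(8h)$, and treat the aligned blocks of side $\ell$ as sites. Let $A$ be a cube of side $6h$, a size chosen for later convenience. Its *buffer* is $A^{+1}\setminus A$, and $C$ is the complement of $A^{+1}$.

We divide the buffer into three parts:

- $B$ is an arbitrary set of buffer blocks, which is observed.
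- The *collar* $E$ consists of the other buffer blocks adjacent to $B$.
- $D$ is the remainder, which is traced out.

Define

$$I_{\max}(\ell)=\max_{A,B}\ \inf_{\mathcal N:E\to E'} I(A:C|BE')_{\mathcal N(\rho)},\tag{1}$$

where $\mathcal N$ runs over channels on the collar. We call the CMI *UV-finite* if $I_{\max}(\ell)$ is bounded uniformly in $\ell$ and $L$.

Taking $B$ to be the whole buffer gives the annular CMI. Taking it empty gives the mutual information. Intermediate patterns are of Levin–Wen type [12]. Since $\mathcal N$ may discard $E$, a uniform bound on the ordinary $I(A:C|B)$ over all patterns implies UV-finiteness. In $d=1$ the collar is always empty. The minimization is modeled on intrinsic information [13] and on the minimization over circuits in Ref. [14].

Two examples explain the definition.

*Unobserved parts are needed.* On a ring, let all sites $x\equiv2^{j-1}\pmod{2^j}$ carry the same random bit, independently for each $j\geq1$. A fully observed buffer reveals every bit with $2^j\le\ell$. The other bits sit at multiples of $\ell$, so the annular CMI is at most $6h\log2$. However, $I(A:C)\ge\log\ell$. By Theorem 1 below, there is no bounded ideal RG.

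*The collar is needed.* Suppose that $B$ touched $D$. Store random bits $z_1,\dots,z_m$ along the $D$ side of the interface and the sums $z_i+z_{i+1}$ along the $B$ side. Put a copy of $z_1$ in $A$ and a copy of $z_m$ in $C$. This state is a shallow unitary circuit applied to a product state, but it has $I(A:C|B)=\log2$. In $d=3$, of order $\ell$ such chains fit on the interface. The collar removes these spurious contributions, which are familiar from Ref. [15].

### C. Ideal RG bounds the CMI for every buffer pattern

**Theorem 1.** Any state with an $(r_*,d_*)$-ideal RG satisfies $I_{\max}(\ell)\le c(d,r_*)\log d_*$ at every scale.

*Proof.* We extend the argument of Ref. [2] to include the collar.

Consider the first $k$ RG steps, and call blocks of side $2^k$ *cells*. The *cone* of a gate is the union of its support and the supports of its causal predecessors. Summing gate diameters over scales shows that the cone lies within

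$$\delta=r_*^2+r_*+2$$

cells of every cell that meets the gate's support.

Let $q$ be the least integer with $2^q>4\delta$. If $\ell<2^q$, the bound $I\le2\log\dim A$ suffices. Otherwise choose $k$ so that $\ell=2^{k+q}$, and measure distances in cells. Both $\operatorname{dist}(A,C)$ and $\operatorname{dist}(B,D)$ exceed $4\delta$. Let $\hat B$ consist of the buffer cells within $2\delta$ of $B$, and let $\hat D$ be the rest of the buffer.

A reversible gate inside one region of a partition preserves the CMI. This follows from data processing, applied in both directions to the two terms of $I(A:BC)-I(A:B)$. By Lemma 1, we may apply the gates in the following order.

*Step 1: The collar.* Apply the gates whose cones lie in $E$. Together with discarding $E\setminus\hat B$, they define a channel $\mathcal N$ in Eq. (1). It remains to bound $I(A:C|\hat B)$.

*Step 2: The rest of the buffer.* Apply the other gates whose cones lie in the buffer. If a gate meets both $\hat B$ and $\hat D$, its cone avoids both $B$ and $D$. Such a gate, if its cone lies in the buffer, was already applied in Step 1. Every new gate therefore acts inside $\hat B$ or inside $\hat D$, and the CMI is unchanged.

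*Step 3: The interfaces.* Replace $A$ and $C$ by the disjoint sets $A^{+\delta}$ and $C^{+\delta}$, and remove these sets from $\hat B$. By the chain rule and strong subadditivity (SSA), the CMI does not decrease. Every remaining gate has a cone that meets $A$ or $C$, so it acts inside $A^{+\delta}$ or $C^{+\delta}$. Applying these gates preserves the CMI.

Each cell is now one site. Hence the CMI is at most $2\log\dim A^{+\delta}\le2[(6h+2)2^q]^d\log d_*$. ∎

## III. UV-finite CMI implies an ideal RG for stabilizer states

### A. Statement

Let each site carry at most $n$ qudits of prime dimension $p$. Up to phases, Pauli operators $W(v)$ are labeled by vectors in an $\mathbb F_p$-space $V=\bigoplus_xV_x$, with commutation form $\omega$. A *stabilizer state* is the normalized projector onto a joint eigenspace of commuting operators $\{W(s):s\in S\}$, where $S\subset V$ is a subspace. We do not require $S$ to be maximal, so the state may be mixed.

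We write $v|_X$ for the restriction of a vector to $X$, extended by zero, and $U|_X$ for the space of restrictions of vectors in $U$. The vectors of $S$ supported in $X$ form a subspace $S_X$. It is the stabilizer space of the marginal on $X$.

For the geometry of Sec. II B, set

$$U_1=S_{ABC}|_A,\qquad U_2=S_{ABE}|_A,\qquad \kappa(\ell)=\max_{A,B}\dim\frac{U_1}{U_1\cap U_2}.\tag{2}$$

Thus $\kappa$ counts the Pauli operators on $A$ that can be completed to a stabilizer using $B$ and the exterior, but not using $B$ and its collar.

**Theorem 2.** Fix $d$, $p$ and $n$. For any family of stabilizer states, the following are equivalent:

1. The family has a bounded ideal RG.
2. $I_{\max}(\ell)$ is bounded uniformly over the scales and the family.
3. $\kappa(\ell)$ is bounded uniformly over the scales and the family.

If $\kappa(\ell)\le\kappa_*$ at all scales, then $r_*$ and $d_*$ can be chosen to depend only on $d,p,n,\kappa_*$. The RG uses only ancillas in $|0\rangle$, local Pauli dephasing, on-site Clifford gates, and removal of maximally mixed qudits.

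Running this RG backward prepares the state exactly with $O(L^d)$ gates of bounded size in $O(\log L)$ layers.

### B. Two algebraic lemmas

A *lattice space* is a finite-dimensional $\mathbb F_p$-space $V=\bigoplus_xV_x$ indexed by the sites of a torus. A linear map has *range* at most $r$ if it moves supports by at most $r$. The *width* of a subspace $U$ is $\max_x\dim U|_x$, and the width of a map is the width of its image.

**Lemma 2.** For every $r,k$ there is a constant $c=c(d,p,r,k)$ with the following property. Let $V$ be a lattice space on a torus of side greater than $4r$, with $\dim V_x\le N$. Suppose that $e:V\to V$ has range at most $r$ and that $e-e^2$ has width at most $k$. Then there are a lattice space $F$ with $\dim F_x\le cN$ and a map $\Pi=\Pi^2$ on $V\oplus F$ of range at most $c$, such that

$$\operatorname{im}\Pi\subset\operatorname{im}e\oplus F,\qquad \operatorname{width}\big(\Pi-(e\oplus1_F)\big)\le c.\tag{3}$$

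It is essential that $c$ does not depend on $N$. This is what will keep the on-site dimension from growing along the flow.

**Lemma 3.** For every $r,N$ there is a constant $c'=c'(d,p,r,N)$ with the following property. Let $V$ be a lattice space on a torus of side greater than $4r$, with $\dim V_x\le N$, and let $\Pi=\Pi^2$ on $V$ have range at most $r$. Then there are lattice spaces $F'$ and $G$ with on-site dimensions at most $c'$, and maps $u:G\to V\oplus F'$ and $v:V\oplus F'\to G$ of range at most $c'$, such that

$$vu=1_G,\qquad uv=\Pi\oplus1_{F'}.\tag{4}$$

### C. Proof of Theorem 2

Theorem 1 gives $1\Rightarrow2$, and Step 1 below gives $2\Rightarrow3$. Steps 2–5 prove $3\Rightarrow1$. The idea is to split the stabilizers into a part with a local basis and a remainder that occupies boundedly many qudits per block. The first part can be erased reversibly, after which all other qudits are maximally mixed.

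*Step 1: The CMI bounds $\kappa$.* We use a mixing argument similar to that of Ref. [14]. Fix $A$ and $B$ attaining the maximum in Eq. (2), and fix any channel on $E$. Conjugate the state by $W(g)$, with $g$ uniformly distributed in the $\omega$-annihilator of $U_2$ in $V_A$. Let $\bar\rho$ be the average.

Every such conjugation preserves the marginals on $ABE'$ and $BCE'$, and the entropy of $ABCE'$. On $ABC$, the conjugated states form $p^{\kappa(\ell)}$ equally likely orthogonal states, distinguished by the eigenvalues of $S_{ABC}$. The Holevo information cannot increase when $E'$ is discarded, so

$$H(ABCE')_{\bar\rho}\ge H(ABCE')_\rho+\kappa(\ell)\log p.$$

The other three entropies in the CMI agree for $\rho$ and $\bar\rho$. SSA for $\bar\rho$ therefore gives

$$\kappa(\ell)\log p\le I_{\max}(\ell).\tag{5}$$

*Step 2: An approximate local projection.* Treat blocks of side $\ell$ as sites. We construct a linear map

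$$P:V\to S,\qquad \operatorname{range}P\le r_0:=6h^2,\qquad \operatorname{width}\big((1-P)S\big)\le c_0\kappa_*,\tag{6}$$

with $c_0$ depending only on $d$. The construction repeatedly subtracts local stabilizers, in the spirit of the cleaning lemma [16].

Tile the torus by cubes of side $4h$, and color the tiles with $h$ colors according to the parities of their coordinates. Enlarge each tile by $h$ in every direction to obtain a cube $A$ of side $6h$. For a fixed color, the sets $A^{+1}$ are disjoint.

Let $Z_0$ be empty. Let $Z_j$ be the union of the cubes $A$ of color $j$ with the interior $\{x:\{x\}^{+1}\subset Z_{j-1}\}$ of $Z_{j-1}$. Each cube loses fewer than $h$ boundary layers in this process, so $Z_h$ is the whole torus.

Starting from $P_0=0$ and $k_0=0$, we construct maps $P_j:V\to S$ of range at most $6hj$ such that

$$\dim\big((1-P_j)S\big)|_x\le k_j\qquad\text{for all }x\in Z_j.\tag{7}$$

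For a cube $A$ of color $j$, take $B$ to be the part of its buffer outside $Z_{j-1}$. Choose a linear map $\lambda_A:V_A\to S_{ABE}$ with $(\lambda_Aw)|_A=w$ for every $w\in U_2$, and extend it by zero to $V$. Define

$$1-P_j=\Big(1-\sum_{A\text{ of color }j}\lambda_A\Big)(1-P_{j-1}).$$

Then $P_j$ maps into $S$ and has the required range.

To check Eq. (7), let $t$ range over $(1-P_{j-1})S\subset S$, and fix one cube $A$. At most $(6h+2)^dk_{j-1}$ linear conditions force $t$ to vanish on the buffer outside $B$, so that $t|_A\in U_1$. At most $\kappa_*$ further conditions give $t|_A\in U_2$. The vector $t-\lambda_At$ then vanishes on $A$, and the maps of the other cubes do not affect $A$. Thus Eq. (7) holds on $A$ with

$$k_j=(6h+2)^dk_{j-1}+\kappa_*.$$

A site of $Z_j$ outside these cubes lies in the interior of $Z_{j-1}$. It belongs to no $B$ or $E$, so the update leaves $t$ unchanged there. This proves Eq. (7), and $P=P_h$ satisfies Eq. (6).

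*Step 3: An exact splitting.* In Steps 3 and 4, consider any stabilizer state with a map $e:V\to S$ of range at most $r_0+1$ such that $(1-e)S$ has width at most

$$k:=3^dc_0\kappa_*.$$

The slack relative to Eq. (6) will be used in Step 5.

The map $e-e^2=(1-e)e$ has width at most $k$. Lemma 2 provides $F$ and $\Pi$, with $c=c(d,p,r_0+1,k)$. Add $\dim F_x$ ancillas in $|0\rangle$ at each site $x$, and identify $F$ with their $Z$-type Pauli operators. The stabilizer space becomes

$$S\oplus F=M\oplus S',\qquad M=\operatorname{im}\Pi,\qquad S'=(1-\Pi)(S\oplus F).\tag{8}$$

By Eq. (3), $S'$ has width at most $k+c$.

Next apply Lemma 3 to $\Pi$, and add ancillas for $F'$ in the same way. Choose a basis of $G$ consisting of on-site vectors. Their images $m_i$ under $u$ form a basis of $M\oplus F'$. The coordinates $v_i$ of $v$ satisfy

$$v_i(m_j)=\delta_{ij},\qquad v_i(S')=0,\tag{9}$$

where the second relation follows from $v=v(\Pi\oplus1)$. Both $m_i$ and $v_i$ are supported within distance $c'$ of the site of $i$. Extend $v_i$ by zero on the ancillas' $X$-type operators, and write $v_i=\omega(\cdot,g_i)$. The vector $g_i$ has the same support as $v_i$. Such pairs $(m_i,g_i)$ are analogous to the locally flippable generators of Ref. [17].

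*Step 4: Reversible erasure.* Apply the dephasing channels

$$\mathcal T_i(\sigma)=\frac1p\sum_{t=0}^{p-1}W(g_i)^t\,\sigma\,W(g_i)^{-t}$$

one after another. Each replaces the current stabilizer space by its intersection with $\ker v_i$.

By Eq. (9), $m_i$ is still a stabilizer just before $\mathcal T_i$ acts. Measuring $W(m_i)$ afterward reveals $t$ without disturbing the corresponding term of the sum. Applying $W(g_i)^{-t}$ then restores the input. Hence $\mathcal T_i$ is reversible on the ball of radius $c'$ around the site of $i$. Group the channels belonging to one site into a single gate. A greedy coloring arranges these gates in at most $(4c'+1)^d$ layers.

The final stabilizer space is $S'$. At each site, $S'|_x$ lies in a nondegenerate subspace $V'_x$ of dimension at most $2(k+c)$, obtained by adding conjugate partners for a basis of its radical. An on-site Clifford gate identifies $V'_x$ with the Pauli operators on at most $k+c$ qudits. No stabilizer acts on the other qudits. They are therefore maximally mixed and independent of the rest, and removing them is reversible.

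We are left with a stabilizer state $(V',S')$ with at most $k+c$ qudits per site. This number does not depend on the on-site dimension with which Step 3 began.

*Step 5: Iteration.* Fix a power of two $b\ge c+1$. Each round applies Steps 3 and 4 and then merges blocks of $b^d$ sites. A round thus consists of $\log_2b$ RG steps. We must show that the hypothesis of Step 3 holds in every round with the *same* $k$.

Let $(V,S)$ again denote the original state, and let $(\tilde V,\tilde S)$ be the state at the start of round $j\geq0$. View both on the lattice of blocks of side $b^j$. We maintain an on-site map $\alpha:\tilde V\to V$, and maps $\beta:V\to\tilde V$ and $\gamma:\tilde V\to\tilde S$ of range at most one, such that

$$\alpha\tilde S\subset S,\qquad \beta S\subset\tilde S,\qquad \beta\alpha+\gamma=1\ \text{ on }\tilde S.\tag{10}$$

Initially $\alpha=\beta=1$ and $\gamma=0$.

Take $P$ from Step 2 for the *original* state at scale $b^j$, and put

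$$e=\beta P\alpha+\gamma.$$

This maps $\tilde V$ into $\tilde S$ and has range at most $r_0+1$. On $\tilde S$ we have $1-e=\beta(1-P)\alpha$. Each output site of $\beta$ depends on at most $3^d$ input sites, so $(1-e)\tilde S$ has width at most $k$. Steps 3 and 4 apply and produce $(V',S')$.

It remains to restore Eq. (10). Define three maps:

- $\alpha':V'\to\tilde V$ forgets the ancilla coordinates.
- $\beta':\tilde V\to V'$ is $1-\Pi$, followed by an on-site projection onto $V'$.
- $\gamma':V'\to S'$ takes the $F$ component and applies $1-\Pi$.

Equation (8) gives $\alpha'S'\subset\tilde S$ and $\beta'\tilde S\subset S'$. For $(s,f)\in S'$ we have

$$(s,f)=(1-\Pi)(s,0)+(1-\Pi)(0,f),$$

so $\beta'\alpha'+\gamma'=1$ on $S'$. Consequently

$$\alpha_{\rm new}=\alpha\alpha',\qquad \beta_{\rm new}=\beta'\beta,\qquad \gamma_{\rm new}=\beta'\gamma\alpha'+\gamma'$$

satisfy Eq. (10) for the new state. The first map is on-site. The other two have range at most $c+1\le b$, which becomes at most one after merging.

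Every round starts with at most $\max\{n,b^d(k+c)\}$ qudits per site. The ancilla numbers and the constant $c'$ are therefore bounded uniformly over the rounds. We continue while the side of the torus exceeds $\max\{8h,\,4(r_0+1),\,4c,\,b\}$. After that only a bounded number of sites remain, and we simply merge them. All constants depend only on $d,p,n,\kappa_*$. ∎

## IV. Two consequences

### A. A single scale detects the trivial phase

Following Ref. [18], in its exact constant-depth form, call a family *trivial* if reversible gates take it to product states with uniformly bounded depth, gate diameter and on-site dimension.

**Corollary.** Fix $d$, $p$ and $n$. A family of stabilizer states is trivial if and only if there is a scale $\ell$, independent of $L$, at which $I_{\max}(\ell)<\log p$ for all sufficiently large $L$. In that case $I_{\max}$ vanishes at every scale above a fixed one.

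*Proof.* If $I_{\max}(\ell)<\log p$, Eq. (5) gives $\kappa(\ell)=0$. Step 2 uses only this one scale and gives $(1-P)S=0$. Thus $P$ is a projection onto $S$. Lemma 3 and Step 4, with $\Pi=P$ and $S'=0$, take the state to a maximally mixed state. Tori too small for this argument have bounded size and are handled by one gate.

Conversely, regard a trivializing circuit as one RG step, and run the proof of Theorem 1 with $k=1$ and any sufficiently large $q$. The final CMI is evaluated in a product state, so it is zero. ∎

### B. The optimal dimension in one spatial dimension

For a ring, the algebraic lemmas can be replaced by an explicit construction.

**Theorem 3.** There are universal constants $r_*$ and $c_1,c_2>0$ with the following property. Consider a stabilizer state in $d=1$ with $L\geq16$, whose largest site has $n$ qudits of prime dimension $p$. Put $Q=n\log p+\max_\ell I_{\max}(\ell)$. The least $d_*$ for which it has an $(r_*,d_*)$-ideal RG satisfies

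$$c_1Q\le\log d_*\le c_2Q.$$

*Proof.* The lower bound follows from Theorem 1 and $d_*\ge p^n$.

For the upper bound we replace Step 3. Let $e$ be as in that step, and put $r=r_0+1$. Fix a power of two $w>2r$. Cut the ring into at least four intervals of length $w$, labeled alternately $X$ and $Y$. Shorter rings need only merging.

For each $X$, choose vectors $m_i\in S_{X^{+2r}}$ whose restrictions form a basis of $S_{X^{+2r}}|_X$. Choose dual functionals $v_i$ on $V_X$, and put $\Pi_1=\sum_im_iv_i$, summed over all intervals $X$. For each $Y$, choose a basis $m_j$ of $S_Y$ with dual functionals $\tilde v_j$ on $V_Y$, and put $v_j=\tilde v_j(1-\Pi_1)$.

Together, these vectors and functionals are dual to one another. Summing $m\,v$ over both families gives a projection $\Pi$ of range at most $2w$ with image in $S$. The space $S'=(1-\Pi)S$ is the common kernel of the functionals in $S$. This gives Eqs. (8) and (9) without ancillas.

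To bound the width, take consecutive intervals $X,Y,X'$, and suppose that $s\in S'$ and that $(1-e)s$ vanishes on all three. This imposes at most $3wk$ linear conditions. Then

$$s|_X=\big(e(s|_{X^{+r}})\big)\big|_X\in S_{X^{+2r}}|_X.$$

Since every $v_i(s)$ vanishes, $s|_X=0$. Likewise $s|_{X'}=0$. It follows that $e(s|_Y)$ agrees with $es=s$ on $Y^{+r}$ and vanishes elsewhere. Hence $s|_Y=e(s|_Y)\in S_Y$, and the conditions $v_j(s)=0$ force $s|_Y=0$.

Thus $S'$ has width at most $3wk=O(\kappa_*)$. In Steps 4 and 5, the ranges, the depths and $b$ are now universal, and each site holds $O(n+\kappa_*)$ qudits. Equation (5) completes the proof. ∎

## V. A classical state with bounded CMI and no bounded ideal RG

Classical stabilizer states are defined by linear constraints. We now show that one quadratic constraint suffices to break the equivalence.

Place one bit on each site. Let $X$ and $Y$ be cubes of side $L/4$, displaced by $L/2$ along one axis, with $m=(L/4)^d$ sites each. Write $x$ and $y$ for their bit strings. Let $\rho$ be uniform on the configurations with $x\cdot y=0\pmod2$.

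**Theorem 4.** This state has $I(A:C|B)\le\log2$ for all disjoint regions $A,B,C$. If a state within trace distance $1/10$ of $\rho$ has an $(r_*,d_*)$-ideal RG, then $\log d_*\ge cL^d$, where $c>0$ depends only on $d$ and $r_*$.

*Proof.* At least half of all configurations satisfy the constraint. Therefore $H(A|BC)\ge H(A|\bar A)\ge(|A|-1)\log2$. Since $H(A|B)\le|A|\log2$, the first claim follows.

Let $\mu(x,y)$ be the distribution of the bits in $X$ and $Y$ when the nearby state is measured. Take $\delta$ and $q$ from the proof of Theorem 1. We may assume that $L$ is large, since $d_*\ge2$. Stop the RG when the torus has side $2^{q+2}$, and run the recovery gates backward.

Only gates whose cones meet $X$ or $Y$ affect $\mu$. They act inside the disjoint sets $X^{+\delta}$ and $Y^{+\delta}$, measured in cells. Hence $\mu(x,y)=\operatorname{tr}[\sigma(M_x\otimes N_y)]$, where $\sigma$ is a state on a bounded number of coarse sites. As a matrix, $\mu$ has rank at most $d_*^{\,O(1)}$.

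We bound the rank from below using the standard discrepancy estimate for the inner product [19]. The matrix $\Theta_{xy}=(-1)^{x\cdot y}$ has operator norm $2^{m/2}$, and $\sum_{x,y}\Theta_{xy}\mu(x,y)\ge4/5$.

Every row and column of $\rho(x,y)$ has sum at most $2^{1-m}$. The rows of $\mu$ with sum above $2^{2-m}$ therefore have total mass at most $1/5$, and the same holds for columns. Set these rows and columns to zero to obtain $\mu_0$. Its rank is at most that of $\mu$, and its operator norm is at most $2^{2-m}$. Thus

$$\frac25\le\sum_{x,y}\Theta_{xy}\mu_0(x,y)\le\|\Theta\|\,\|\mu_0\|_1\le2^{m/2}\,2^{2-m}\operatorname{rank}\mu.$$

This gives $\operatorname{rank}\mu\ge2^{m/2}/10$, which proves the second claim. ∎

## VI. Conclusion and Outlook

For stabilizer states of prime-dimensional qudits, UV-finiteness of the CMI in Eq. (1) is equivalent to the existence of a bounded ideal RG. Within this class, every obstruction to such an RG appears as a divergence of that CMI. Moreover, non-Clifford gates never help: if any bounded ideal RG exists, one exists that uses only stabilizer operations.

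Several questions remain. First, our proof gives no explicit dependence of $d_*$ on the CMI for $d\ge2$. A linear bound, as in Theorem 3, could make it possible to determine the optimal growth of the dimension in the branching flows of fracton models [6].

Second, we have not shown that a pure state with UV-finite CMI has a *unitary* RG, nor have we treated general composite qudit dimensions.

Finally, Theorem 4 shows that a criterion valid for all states must measure more than the CMI. It would be interesting to find such a measure, and to decide whether the CMI alone suffices for approximate RG of Gaussian states.

## Appendix A: Proofs of Lemmas 2 and 3

Module methods for translation-invariant Pauli operators were developed by Haah [20]. Here the coefficients vary from site to site. We obtain uniform constants by placing all instances of a lemma in a single ring.

### 1. The K-theory input

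Let $\Omega$ be a set with an action of $\mathbb Z^d$, and let $\mathcal C$ be the ring of all functions $\Omega\to\mathbb F_p$. The crossed product $\mathcal R=\mathcal C\rtimes\mathbb Z^d$ consists of finite sums $\sum_ga_gt_g$, where conjugation by $t_g$ translates functions. We claim that

$$K_{-1}(\mathcal R)=0,\qquad K_0(\mathcal C)\to K_0(\mathcal R)\ \text{ is surjective}.\tag{A1}$$

A ring is *regular coherent* if every finitely presented module has a finite resolution by finitely generated projective modules. We use the following known results about nonconnective K-theory.

**(K1)** If $\mathcal C[\mathbb Z^m]$ is regular coherent for every $m\ge0$, then $K_j(\mathcal C)=0$ for $j<0$. For every automorphism of $\mathcal C$, the twisted Nil terms also vanish. Equivalently, the assembly map from the mapping torus of the automorphism on $\mathbf K(\mathcal C)$ to $\mathbf K(\mathcal C\rtimes\mathbb Z)$ is an equivalence. See Waldhausen [21] and Secs. 3, 6 and 11 of Ref. [22].

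**(K2)** For $\Gamma=\mathbb Z^d$ acting on any ring $\mathcal C$, the Farrell–Jones assembly map

$$H_j^\Gamma(E_{\mathrm{VCyc}}\Gamma;\mathbf K_{\mathcal C})\to K_j(\mathcal C\rtimes\Gamma)$$

is bijective for every integer $j$. Here VCyc is the family of virtually cyclic subgroups. This is Theorem 2.1 and Remark 1.4 of Ref. [23], in the arXiv numbering.

**(K3)** For a two-sided ideal $\mathcal J$ of a unital ring $\mathcal B$, the sequence

$$K_0(\mathcal B)\to K_0(\mathcal B/\mathcal J)\to K_{-1}(\mathcal J)$$

is exact, with $\mathcal J$ regarded as a nonunital ring. The functor $K_{-1}$ is Morita invariant and commutes with directed unions [24].

We check the hypothesis of (K1). The ring $\mathcal C$ is the directed union of the subrings $\mathcal C_i$ of functions constant on the parts of a finite partition. Each $\mathcal C_i$ is a finite product of fields, so $\mathcal C$ is flat over it. A finitely presented $\mathcal C[\mathbb Z^m]$-module is extended from some $\mathcal C_i[\mathbb Z^m]$. Over that ring it has a finite resolution by finitely generated projectives, by Hilbert's syzygy theorem. Flatness preserves the resolution.

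Every virtually cyclic subgroup of $\mathbb Z^d$ is trivial or infinite cyclic. By (K1) and the transitivity principle for assembly maps (Theorem 3.3 of Ref. [25]), we may replace VCyc in (K2) by the family containing only the trivial subgroup. The associated spectral sequence is

$$H_i(\mathbb Z^d;K_j(\mathcal C))\ \Longrightarrow\ K_{i+j}(\mathcal R).$$

Its terms vanish for $j<0$. Nothing contributes in total degree $-1$, and only the coinvariants of $K_0(\mathcal C)$ contribute in degree zero. This proves Eq. (A1).

We also recall the meaning of equality in $K_0$. Idempotent matrices $\Pi$ and $\Pi'$ have the same class exactly when $\Pi\oplus1_m=uv$ and $\Pi'\oplus1_m=vu$, for some $m$ and some matrices $u,v$.

### 2. Proof of Lemma 3

Fix $r$ and $N$. Pad every $V_x$ to dimension $N$, and extend $\Pi$ by zero. Up to a choice of bases there are countably many instances of the lemma. Let $\Omega$ be the disjoint union of their tori, with $\mathbb Z^d$ acting by translations.

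A matrix over $\mathcal R$ acts on each instance as a linear map. Its range is bounded uniformly over the instances, since only finitely many $t_g$ occur.

The given projections together define one matrix $\Pi\in M_N(\mathcal R)$ involving only $|g|\le r$. Each torus has side greater than $4r$, so the translations with $|g|\le2r$ are distinct on it. Hence $\Pi^2=\Pi$ holds in $M_N(\mathcal R)$ itself.

By Eq. (A1), there are an integer $m$, an idempotent matrix $q$ over $\mathcal C$, and matrices $u,v$ over $\mathcal R$ with

$$uv=\Pi\oplus1_m,\qquad vu=q.$$

Replacing $u$ by $uq$ and $v$ by $qv$ preserves these identities and gives $u=uvu$ and $v=vuv$.

On each instance, $q$ acts site by site, so $G=\operatorname{im}q$ is a lattice space. Take $F'_x=\mathbb F_p^m$. The image of $u$ lies in the unpadded space $V\oplus F'$, and we restrict $v$ to that space. This gives Eq. (4). The same finite matrices serve all instances, so the ranges and dimensions are uniformly bounded. ∎

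### 3. Proof of Lemma 2

Fix $r$ and $k$, and let $\Omega$ be the disjoint union of all instances. The dimension $N\geq1$ may now vary without bound between instances. Pad each $V_x$ to the dimension $N(x)$ of its instance, and extend $e$ by zero. Put

$$\mathcal A=\prod_{x\in\Omega}M_{N(x)}(\mathbb F_p),\qquad \mathcal B=\mathcal A\rtimes\mathbb Z^d.$$

The elements of $\mathcal A$ with uniformly bounded rank form a translation-invariant ideal $\mathcal A_0$. Let $\mathcal J=\mathcal A_0\rtimes\mathbb Z^d$. A matrix over $\mathcal B$ acts with uniformly bounded range. A matrix over $\mathcal J$ also has uniformly bounded width.

As before, the maps $e$ define one element of $\mathcal B$. The coefficients of $e-e^2$ have rank at most $k$, so $e$ is idempotent modulo $\mathcal J$.

*Step 1: $K_{-1}(\mathcal J)=0$.* Any finite subset of $\mathcal A_0$ has a two-sided identity that is an idempotent $q\in\mathcal A_0$. To construct it at one site, let $U$ be the sum of the images of the given matrices, and let $Z$ be the intersection of their kernels. Choose a complement $Z'$ of $Z\cap U$ in $Z$, and project along $Z'$ onto a complement containing $U$. This projection has rank at most $\operatorname{codim}Z+\dim U$, which is uniformly bounded.

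Let $q_0$ be the matrix unit $E_{11}$ at every site. Given finitely many elements $\sum_ga_gt_g$ of $\mathcal J$, apply the construction to $q_0$, all the $a_g$, and all the $t_{-g}a_gt_g$. The given elements then lie in $q\mathcal Bq$. Thus $\mathcal J$ is the directed union of the rings $q\mathcal Bq$, over idempotents $q\in\mathcal A_0$ with $qq_0=q_0q=q_0$.

Since $q$ has bounded rank, it is a finite sum $\sum_ia_iq_0b_i$ with $a_i,b_i\in q\mathcal Aq$. Hence $q_0$ is a full idempotent of $q\mathcal Bq$, and this ring is Morita equivalent to $q_0\mathcal Bq_0\cong\mathcal R$. Equation (A1) and (K3) give $K_{-1}(\mathcal J)=0$.

*Step 2: Lifting the projection.* By (K3), the class of $e$ in $K_0(\mathcal B/\mathcal J)$ comes from $K_0(\mathcal B)$. There are therefore an integer $m$, an idempotent matrix $\Pi_0$ over $\mathcal B$, and matrices $u,v$ over $\mathcal B$ such that

$$uv\equiv e':=e\oplus1_m,\qquad vu\equiv\Pi_0\pmod{\mathcal J}.$$

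Put

$$\iota=e'u\Pi_0,\qquad \pi=\Pi_0v,\qquad \eta=\Pi_0-\pi\iota.$$

Then $\eta\equiv0$ and $\iota\pi\equiv e'$ modulo $\mathcal J$. Also, $\eta=\Pi_0\eta\Pi_0$.

*Step 3: Correcting the image.* On each instance, let $T=\bigoplus_x(\operatorname{im}\eta)|_x$. Its on-site dimensions are uniformly bounded. Set $F=V^{\oplus m}\oplus T$, and define

$$\iota'=\begin{pmatrix}\iota\\ \eta\end{pmatrix},\qquad \pi'=\begin{pmatrix}\pi&\Pi_0|_T\end{pmatrix},\qquad \Pi=\iota'\pi',$$

where $\Pi_0|_T$ is the map $\Pi_0$ with domain $T$. We have $\pi'\iota'=\pi\iota+\eta=\Pi_0$ and $\iota'\Pi_0=\iota'$. Hence $\Pi^2=\Pi$.

The image of $\Pi$ lies in $\operatorname{im}e'\oplus T=\operatorname{im}e\oplus F$. The upper-left block of $\Pi-(e'\oplus1_T)$ is $\iota\pi-e'$, which has bounded width. The other blocks factor through $T$ by maps of bounded range, so they have bounded width too. Finally, $\Pi$ restricts to the unpadded space because its image lies there.

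All range and width bounds are independent of the instance, and $\dim F_x\le mN+O(1)$. This proves Eq. (3). ∎

## References

[1] Y.-H. Chen and T. Grover, *Non-perturbative constraints on stability and renormalization group flows in nonequilibrium matter*, arXiv:2602.04961.

[2] Y.-H. Chen, *Renormalization group and long-range conditional mutual information in hierarchical models*, arXiv:2609.02141.

[3] S. Sang, Y. Zou, and T. H. Hsieh, Phys. Rev. X **14**, 031044 (2024).

[4] G. Vidal, Phys. Rev. Lett. **99**, 220405 (2007).

[5] M. Aguado and G. Vidal, Phys. Rev. Lett. **100**, 070404 (2008).

[6] J. Haah, Phys. Rev. B **89**, 075119 (2014); A. Dua, P. Sarkar, D. J. Williamson, and M. Cheng, arXiv:1909.12304.

[7] H. Bombín, Commun. Math. Phys. **327**, 387 (2014); J. Haah, J. Math. Phys. **62**, 012201 (2021).

[8] H. Song, arXiv:2608.09913; M. He, Y. Wang, H. Song, and Y. Gu, arXiv:2610.40592.

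[9] F. G. S. L. Brandão and M. J. Kastoryano, Commun. Math. Phys. **365**, 1 (2019).

[10] I. H. Kim and D. Ranard, *Classifying 2D topological phases: mapping ground states to string-nets*, arXiv:2405.17379.

[11] A. D. Kim, T. H. Yang, and J. Y. Lee, *High-temperature Gibbs states are uniformly Markovian and trivial*, arXiv:2611.26626.

[12] M. Levin and X.-G. Wen, Phys. Rev. Lett. **96**, 110405 (2006).

[13] U. M. Maurer and S. Wolf, IEEE Trans. Inf. Theory **45**, 499 (1999).

[14] I. H. Kim, M. Levin, T.-C. Lin, D. Ranard, and B. Shi, Phys. Rev. Lett. **131**, 166601 (2023).

[15] L. Zou and J. Haah, Phys. Rev. B **94**, 075151 (2016).

[16] S. Bravyi and B. Terhal, New J. Phys. **11**, 043029 (2009).

[17] J. Haah, L. Fidkowski, and M. B. Hastings, Commun. Math. Phys. **398**, 469 (2023).

[18] S. Sang, L. A. Lessa, R. S. K. Mong, T. Grover, C. Wang, and T. H. Hsieh, *Mixed-state phases from local reversibility*, arXiv:2507.02292.

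[19] B. Chor and O. Goldreich, SIAM J. Comput. **17**, 230 (1988).

[20] J. Haah, Commun. Math. Phys. **324**, 351 (2013).

[21] F. Waldhausen, Ann. Math. **108**, 135 (1978).

[22] A. Bartels and W. Lück, *Vanishing of Nil-terms and negative K-theory for additive categories*, arXiv:2002.03412.

[23] A. Bartels, F. T. Farrell, and W. Lück, J. Amer. Math. Soc. **27**, 339 (2014), arXiv:1101.0469.

[24] H. Bass, *Algebraic K-Theory* (Benjamin, 1968), Chap. XII; J. Rosenberg, *Algebraic K-Theory and Its Applications* (Springer, 1994), Sec. 3.3.

[25] A. Bartels, S. Echterhoff, and W. Lück, *Inheritance of isomorphism conjectures under colimits*, in *K-Theory and Noncommutative Geometry* (European Mathematical Society, 2008).
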